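# Central Manifolds without Self-Concordance in Interior-Point Algorithms for Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop path-following algorithms for monotone linear complementarity problems over convex cones in which the self-concordant barrier is replaced by a maximal antitone manifold satisfying a first-order inequality. A central starting point and exact arithmetic are assumed. Over a product of $m$ $\ell_p$ or Schatten $p$-norm cones of order $d$, with $1<p<\infty$ fixed, the gap is reduced by a factor $\epsilon$ with $O(\sqrt m\log(1/\epsilon))$ factorizations and $O(\sqrt m\,d^{|1/2-1/p|}\log d\,\log(1/\epsilon))$ search directions. Each direction is followed by an exact convex minimization on each cone separately. In contrast, for $p\ne2$ and large $d$, every self-concordant barrier for the product has parameter $\Omega(md)$, even with additional variables. The same lower bound holds for a product of piecewise quadratic cones over which $O(\sqrt m\log(1/\epsilon))$ search directions and gradient evaluations suffice, with no minimizations.

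**Key words** Interior-Point Algorithm, Monotone Complementarity Problem, Antitonicity, Self-Concordant Barrier, Norm Cone

## 1. Introduction.

The general complexity theory of interior-point algorithms rests on self-concordance. A barrier with parameter $\nu$ gives $O(\sqrt\nu\log(1/\epsilon))$ iterations, and every proper cone has a barrier whose parameter is at most of the order of its dimension [11]. For $m$ second-order cones one can take $\nu=2m$, whatever their dimensions. For $m$ $\ell_p$ cones of order $d$, the known barriers [10, 14] lead to $O(\sqrt{md}\log(1/\epsilon))$ iterations.

Shida, Shindoh and Kojima [13] described these algorithms in a way that needs no barrier. A search direction is the intersection of a maximal monotone affine subspace with a strictly antitone one. A point of the central trajectory is the intersection of the feasible subspace with a maximal antitone manifold. They used this geometry to prove that search directions exist. We ask whether it also controls the number of directions needed, and whether other antitone manifolds can do better than those given by self-concordant barriers.

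Both answers are positive. From a central starting point, a quantitative form of strict antitonicity suffices for path following. For $\ell_p$ and Schatten cones it replaces the factor $\sqrt d$ by $d^{|1/2-1/p|}\log d$, provided that convex minimizations on the individual cones are allowed. We also prove that for $p\neq2$ no self-concordant barrier improves the order $md$ of the parameter.

The contrast is sharpest for the cone
$$\{(t,u)\in R\times R^d:\ t\ge(|u|^2+|u_+|^2)^{1/2}\}.$$
Its optimal barrier parameter is of order $d$, the largest order possible. Yet our explicit algorithm needs only $O(\log(1/\epsilon))$ search directions over it.

The closest earlier work is by Bubeck, Cohen, Lee and Li [3]. For $\ell_p$ regression, which is an optimization problem over one cone, they obtained the exponent $|1/2-1/p|$. They also showed that *symmetric* barriers for the $\ell_p$ ball have parameter at least $d$, up to logarithmic factors. We use their scalar smoothing function. The exponent for regression was later lowered in [1], and we do not improve on that special case. Our algorithms handle many cones at a cost of $\sqrt m$, as well as matrix norms and monotone problems. Our lower bound needs no symmetry, loses no logarithm, and covers approximate extended formulations. For lower bounds of a different, projective kind, see [5].

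Section 2 defines central manifolds and proves three lemmas. Section 3 presents the algorithms (Theorem 3.1), the manifolds (Theorem 3.2) and the lower bound (Theorem 3.3). Section 4 discusses consequences and limitations.

## 2. Basic Lemmas.

Let $\mathcal H$ be a finite dimensional real inner product space with norm $|\cdot|$. Let $\mathcal K\subset\mathcal H$ be a closed, convex, pointed cone with nonempty interior, and let $\mathcal K^*$ be its dual. For $z=(x,y)$ and $z'=(x',y')$ in $\mathcal H\times\mathcal H$, put
$$\rho(z,z')=-(x-x')\cdot(y-y').$$
A set is *monotone* if $\rho\le0$ on it, and *antitone* if $\rho\ge0$ on it. Maximality refers to inclusion in $\mathcal H\times\mathcal H$.

For a self-adjoint positive definite operator $H$, define
$$\|x\|_H^2=x\cdot Hx,\qquad \|z\|_H^2=x\cdot Hx+y\cdot H^{-1}y,$$
$$a(z)=H^{1/2}x+H^{-1/2}y,\qquad b(z)=H^{1/2}x-H^{-1/2}y.$$
Then
$$|b(z-z')|^2-|a(z-z')|^2=4\rho(z,z'),\qquad |a(z)|^2+|b(z)|^2=2\|z\|_H^2. \tag{1}$$

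We use two known facts. The map $a$ sends every maximal monotone affine subspace bijectively onto $\mathcal H$ [13, Corollary 2.2 and Lemma 2.3]. The map $b$ sends every maximal antitone set bijectively onto $\mathcal H$ [8]. By (1), $b$ is a nonexpansive function of $a$ in the first case, and $a$ is a nonexpansive function of $b$ in the second. In particular, a maximal antitone set is a closed Lipschitz manifold.

**Definition 2.1.** Let $\nu\ge1$ and $\vartheta\ge2$. A maximal antitone set $\mathcal C$ contained in $\mathcal K\times\mathcal K^*$ is a *$(\nu,\vartheta)$-central manifold* for $\mathcal K$ if $x\cdot y=\nu$ on $\mathcal C$, and each $z\in\mathcal C$ is assigned a self-adjoint positive definite $H(z)$ such that
$$\|z'-z''\|_{H(z)}^2\le\vartheta\,\rho(z',z'')\quad\text{whenever } z',z''\in\mathcal C,\ \rho(z,z')\le1,\ \rho(z',z'')\le1. \tag{2}$$

Note that (2) forces $\rho>0$ for distinct points of $\mathcal C$.

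**Lemma 2.2.**

(i) *Exchanging $x$ and $y$ turns a $(\nu,\vartheta)$-central manifold for $\mathcal K$ into one for $\mathcal K^*$.*

(ii) *A product of $(\nu_j,\vartheta_j)$-central manifolds is a $(\sum\nu_j,\max\vartheta_j)$-central manifold for the product cone.*

(iii) *If $\Gamma$ is a logarithmically homogeneous self-concordant barrier for $\mathcal K$ with parameter $\nu$, the graph of $-\nabla\Gamma$ is a $(\nu,2e^4)$-central manifold.*

*Proof:* For (i), replace $H$ by $H^{-1}$. For (ii), take $H$ block diagonal and note that $\rho$ is a sum of nonnegative terms, one for each block. The product is maximal because $b$ maps it onto $\mathcal H$.

For (iii), only (2) needs proof. Consider any graph $y=-\nabla\Gamma(x)$ with $\Gamma$ convex, and let $A$ be the mean of $\nabla^2\Gamma$ over $[x',x'']$. With $\delta=x''-x'$, we have $y''-y'=-A\delta$ and $\rho(z',z'')=\delta\cdot A\delta$. Hence
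$$c^{-1}H\preceq A\preceq cH\quad\Longrightarrow\quad\|z'-z''\|_H^2\le2c\,\rho(z',z''). \tag{3}$$
By the Cauchy–Schwarz inequality, a segment with $\rho\le1$ has length at most $1$ in the Hessian metric. Self-concordance allows the Hessian to change by a factor of at most $e^2$ along it. Thus (3) applies with $H=\nabla^2\Gamma(x)$ and $c=e^4$. ∎

In the next two lemmas, $\mathcal C$ is a $(\nu,\vartheta)$-central manifold and $r=(2\vartheta)^{-1/2}$.

**Lemma 2.3.** *Let $z^\circ,z^*\in\mathcal C$ satisfy $\rho(z^\circ,z^*)\le1$, and let $H=H(z^\circ)$.*

(i) *If $z\in\mathcal C$ and $|b(z-z^*)|\le1/r$, then $|a(z-z^*)|\le(1-1/\vartheta)|b(z-z^*)|$.*

(ii) *If a maximal monotone affine subspace $\mathcal A$ contains a point $\bar z$ with $\|\bar z-z^*\|_H\le r$, then $\mathcal A\cap\mathcal C$ contains a point $z$ with $\|z-z^*\|_H\le1/r$.*

(iii) *If $\|x-x^*\|_H\le r$, there is exactly one $y$ with $z=(x,y)\in\mathcal C$, and $\rho(z,z^*)\le1$.*

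(iv) *If $\|z-z^*\|_H\le r$, then $z\in\mathcal K\times\mathcal K^*$ and $x\cdot y\le4\nu$.*

*Proof:* **Part (i).** We have $\rho(z,z^*)\ge|b(z-z^*)|^2/(2\vartheta)$. This follows from (1) and (2) if $\rho(z,z^*)\le1$, and from the assumption otherwise. By (1),
$$|a(z-z^*)|^2\le(1-2/\vartheta)|b(z-z^*)|^2.$$

**Part (ii).** Given $v\in\mathcal H$, take $z\in\mathcal C$ with $b(z)=v$. Then take $\hat z\in\mathcal A$ with $a(\hat z)=a(z)$, and put $T(v)=b(\hat z)$. The map $T$ is continuous. If $|v-b(z^*)|\le1/r$, then
$$|T(v)-b(z^*)|\le|a(z-\bar z)|+|b(\bar z-z^*)|\le|a(z-z^*)|+2r\le\frac{1-1/\vartheta}{r}+2r=\frac1r .$$
Brouwer's theorem gives a fixed point in this ball. At that point $z=\hat z$, and $\|z-z^*\|_H\le|b(z-z^*)|\le1/r$.

**Part (iii).** Apply (ii) to $\mathcal A=\{x\}\times\mathcal H$. The resulting point has $\rho(z,z^*)\le r\cdot(1/r)=1$. Two points of $\mathcal C$ with the same $x$ have $\rho=0$, so they coincide.

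**Part (iv).** By (iii) and Lemma 2.2 (i), both $z$ and $2z^*-z$ lie in $\mathcal K\times\mathcal K^*$. Hence $x\cdot y^*\le2\nu$ and $x^*\cdot y\le2\nu$. It follows that
$$x\cdot y=x\cdot y^*+x^*\cdot y-\nu-\rho(z,z^*)\le3\nu+r^2/2\le4\nu.$$
∎

**Lemma 2.4.** *Let $\mathcal F$ be a maximal monotone affine subspace that meets $\mathcal C$. For every $\gamma>0$, the set $(\gamma\mathcal F)\cap\mathcal C$ consists of one point $z(\gamma)$, and*
$$\rho(z(\gamma),z(\gamma'))\le\nu\,\frac{(\gamma-\gamma')^2}{\gamma\gamma'}. \tag{4}$$

*Proof:* Let $z\in(\gamma\mathcal F)\cap\mathcal C$ and $z'\in(\gamma'\mathcal F)\cap\mathcal C$. Monotonicity, applied to $z/\gamma$ and $z'/\gamma'$, gives
$$x\cdot y'+x'\cdot y\le\nu(\gamma/\gamma'+\gamma'/\gamma).$$
The left side equals $\rho(z,z')+2\nu$. This proves (4) and uniqueness.

The set of $\gamma>0$ for which the intersection is nonempty is open, by Lemma 2.3 (ii). If $\gamma_j\to\gamma>0$ within this set, then (4) and (2) show that $z(\gamma_j)$ is a Cauchy sequence. So the set is also closed in $(0,\infty)$. It contains $1$. ∎

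## 3. Main Results.

Given a maximal monotone affine subspace $\mathcal F\subset\mathcal H\times\mathcal H$, we consider the problem
$$\text{Find }(x,y)\in\mathcal F\text{ such that }x\in\mathcal K,\ y\in\mathcal K^*\text{ and }x\cdot y=0. \tag{5}$$
A primal-dual pair of conic programs corresponds to $\mathcal F=(x^0+\mathcal L)\times(y^0+\mathcal L^\perp)$, where $\mathcal L$ is a linear subspace.

Suppose that $z^0\in\mathcal F\cap\mathcal C$ is given. The points $z(\gamma)/\gamma$ form a central trajectory with gap $\nu/\gamma^2$. We follow it in stages, starting from $z=z^0$ and $\gamma=1$. Each stage replaces $\gamma$ by $(1+\beta)\gamma$, fixes $H=H(z)$, and repeats a two-step cycle $N$ times.

**Method I.** Take $\beta=1/(2\sqrt\nu)$ and $N=\lceil2\vartheta\log\vartheta\rceil$.

1. Find $(dx,dy)$ such that $\hat z=z+(dx,dy)\in\gamma\mathcal F$ and $H\,dx+dy=0$.
2. Replace $z$ by the point of $\mathcal C$ with $b(z)=b(\hat z)$.

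**Method II.** Take $\beta=1/(4\vartheta\sqrt\nu)$ and $N=\lceil2\vartheta^2\log\vartheta\rceil$.

1. Find $(dx,dy)$ such that $\hat z=z+(dx,dy)\in\gamma\mathcal F$ and $\vartheta H\,dx+dy=0$.
2. Replace $z$ by the point of $\mathcal C$ with $x=\hat x$.

Step 1 computes a search direction in the sense of [13]. Its coefficient matrix is fixed during a stage, so each stage needs one factorization.

Step 2 does not involve $\mathcal F$, and it separates over the factors of a product cone. If $\mathcal C$ is the graph of $-\nabla\Gamma$, Method I minimizes $\Gamma(x)+\hat y\cdot x+\frac12\|x-\hat x\|_H^2$, whereas Method II only evaluates $\nabla\Gamma(\hat x)$.

The two cycles are the Peaceman–Rachford and forward-backward splittings [7]. The dependence of the former on the metric is studied in [4]. Fixed-point iterations are also used to recenter linear programs in [15].

**Theorem 3.1.** *Let $\mathcal C$ be a $(\nu,\vartheta)$-central manifold, $z^0\in\mathcal F\cap\mathcal C$ and $0<\epsilon<1$. Both methods, carried out exactly, are well defined. After $\lceil\beta^{-1}\log(4/\epsilon)\rceil$ stages, the point $(x,y)=\hat z/\gamma$ satisfies*
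$$(x,y)\in\mathcal F\cap(\mathcal K\times\mathcal K^*),\qquad x\cdot y\le\epsilon\,x^0\cdot y^0 .$$

By Lemma 2.2 (iii), this recovers the classical bound $O(\sqrt\nu\log(1/\epsilon))$. We now construct manifolds with $\nu=2$.

Let $B$ be a compact convex neighborhood of $0$ in a Euclidean space $\mathcal E$. Put
$$\mathcal K(B)=\{(t,tu):t\ge0,\ u\in B\},\qquad \boldsymbol e=(1,0).$$
Write $B_p$ for the unit ball of either the $\ell_p$ norm on $R^d$ or the Schatten $p$-norm on $d\times d$ symmetric matrices.

**Theorem 3.2.** *In each of the following cases, $\mathcal K(B)$ has a $(2,\vartheta)$-central manifold containing $\sqrt2(\boldsymbol e,\boldsymbol e)$.*

(i) *$B=\{u:f(u)\le1\}$, where $f(0)=0$, $\nabla f(0)=0$, and both $f-\frac12|u|^2$ and $\frac\kappa2|u|^2-f$ are convex on $\mathcal E$. Here $\vartheta\le C\sqrt\kappa$ with an absolute constant $C$.*

(ii) *$B=B_p$ with $1<p<\infty$. Here $\vartheta\le C_p\,d^{|1/2-1/p|}$, where $C_p$ depends only on $p$.*

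**Theorem 3.3.** *Let $\varphi(s)=|s|^p$ with $1<p<\infty$ and $p\ne2$, or let $\varphi(s)=s^2+\alpha s_+^2$ with $\alpha>0$. Put $B=\{u\in R^d:\sum_i\varphi(u_i)\le1\}$. There are positive constants $c$, $\delta$ and $d_0$, depending only on $\varphi$, with the following property.*

*Let $d\ge d_0$ and $m\ge1$. Let $P$ be an open convex set of any dimension that has a self-concordant barrier with parameter $\nu$. If an affine map $\pi$ satisfies*
$$B^m\subset\operatorname{cl}\pi(P)\subset(1+\delta)B^m,$$
*then $\nu\ge c\,md$.*

**Corollary 3.4.** *Let $\mathcal K=\mathcal K(B)^m$, $d\ge2$ and $0<\epsilon\le1/2$. Assume that $\mathcal F$ contains the point with $x=y=(\boldsymbol e,\dots,\boldsymbol e)$. A point of $\mathcal F\cap(\mathcal K\times\mathcal K^*)$ with gap at most $\epsilon m$ is obtained as follows.*

(i) *For $B=B_p$ with fixed $1<p<\infty$, Method I uses $O(\sqrt m\log(1/\epsilon))$ factorizations and $O(\sqrt m\,d^{|1/2-1/p|}\log d\,\log(1/\epsilon))$ cycles.*

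(ii) *For $B=\{u\in R^d:|u|^2+|u_+|^2\le1\}$, Method II uses $O(\sqrt m\log(1/\epsilon))$ cycles, with an absolute constant.*

*In case (i) with $p\ne2$, and in case (ii), every self-concordant barrier for $\mathcal K$ has parameter $\Omega(md)$ for $d\ge d_0$.*

The upper bounds follow from Theorem 3.2, Lemma 2.2 (ii) and Theorem 3.1 applied to $\sqrt2\mathcal F$. For the lower bound, restrict the barrier to $t=1$ in each block, and to diagonal matrices in the Schatten case. Then apply Theorem 3.3.

*Proof of Theorem 3.1:* Consider a stage that begins at $z^\circ$. Let $z'$ and $z^*$ be the points $z(\gamma)$ before and after the update of $\gamma$. By (4), $\rho(z',z^*)\le\nu\beta^2$. All norms below refer to $H=H(z^\circ)$.

**Method I.** We show inductively that $\rho(z^\circ,z')\le1/(4\vartheta^2)$ at the start of every stage. If this holds, (2) gives
$$\|z^\circ-z'\|_H^2\le\frac1{4\vartheta},\qquad\|z'-z^*\|_H^2\le\frac\vartheta4 .$$
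Expanding $\rho$, we obtain
$$\rho(z^\circ,z^*)\le\rho(z^\circ,z')+\rho(z',z^*)+\|z^\circ-z'\|_H\|z'-z^*\|_H<1.$$
Thus Lemma 2.3 applies, and $|b(z^\circ-z^*)|\le1/r$ by (1) and (2).

In each cycle, $a(\hat z)=a(z)$, and both $\hat z$ and $z^*$ lie in $\gamma\mathcal F$. Hence
$$\max\{|b(\hat z-z^*)|,\ \|\hat z-z^*\|_H\}\le|a(z-z^*)|\le(1-1/\vartheta)|b(z-z^*)|.$$
After $N$ cycles, the left side is at most $\sqrt{2\vartheta}/\vartheta^2\le1/\vartheta\le r$. By (1), the final $z$ satisfies $\rho(z,z^*)\le1/(4\vartheta^2)$. This completes the induction.

**Method II.** The invariant is now $\rho(z^\circ,z')\le1/(16\vartheta^2)$. With (2) it gives $\|z^\circ-z^*\|_H\le1/(2\sqrt\vartheta)\le r$, and hence $\rho(z^\circ,z^*)\le1$.

Change coordinates so that $H=I$, and write $\Delta$ for differences from $z^*$. Suppose that $z\in\mathcal C$ and $|\Delta x|\le r$. By Lemma 2.3 (iii), inequality (2) applies to $z^*$ and $z$. Together with the monotonicity of $\gamma\mathcal F$, it gives
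$$\vartheta^2|\Delta\hat x|^2+|\Delta\hat y|^2\le|\vartheta\Delta\hat x+\Delta\hat y|^2=|\vartheta\Delta x+\Delta y|^2\le(\vartheta^2-2)|\Delta x|^2 .$$
So Step 2 is well defined, and each cycle multiplies $|\Delta x|$ by at most $1-\vartheta^{-2}$. After $N$ cycles,
$$|\Delta x|\le\tfrac12\vartheta^{-5/2},\qquad\|\hat z-z^*\|_H\le\tfrac12\vartheta^{-3/2}\le r.$$
From $\rho\le|\Delta x||\Delta y|\le|\Delta x|\sqrt{\vartheta\rho}$ we get $\rho(z,z^*)\le\vartheta|\Delta x|^2\le1/(16\vartheta^2)$, as required.

For both methods, Lemma 2.3 (iv) shows that $\hat z/\gamma$ is feasible at the end of each stage, with gap at most $4\nu/\gamma^2$. After $k$ stages, $\gamma^2=(1+\beta)^{2k}\ge e^{\beta k}$. The assertion follows. ∎

Theorem 3.2 will follow from a general criterion. Let $w$ be a continuous concave function on $B$ that is positive in the interior and zero on the boundary. Assume that $\nabla w$ exists and is locally Lipschitz in the interior. Put
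$$\Phi(u)=-\log w(u),\qquad\Gamma(t,tu)=\Phi(u)-2\log t .$$
Call interior points $u$ and $u'$ *close* if
$$w\left(\tfrac12(u+u')\right)\le13\min\{w(u),w(u')\}.$$
By concavity, $w(u)$ and $w(u')$ then differ by a factor of at most $25$.

We write $\lesssim$ for inequality up to a constant factor, and $\asymp$ when it holds in both directions.

**Lemma 3.5.** *Let $\kappa\ge1$. Suppose that positive definite quadratic forms $W_u$, continuous in $u\in\operatorname{int}B$, satisfy*

(a) *$W_u(h)\lesssim\nabla^2\Phi(u)[h,h]\lesssim(\nabla\Phi(u)\cdot h)^2+\kappa W_u(h)$ for almost every $u$ and every $h$;*

(b) *$W_{u'}\lesssim W_u$ whenever $u$ and $u'$ are close.*

*Then the graph $\mathcal C$ of $-\nabla\Gamma$ is a $(2,\vartheta)$-central manifold for $\mathcal K(B)$ with $\vartheta\lesssim\sqrt\kappa$. The constant depends only on those in* (a) *and* (b).

*Proof:* For $x=(t,tu)$, the function $g(x)=tw(u)$ is concave, nonnegative and positively homogeneous. We have $\Gamma=-\log g-\log t$. Thus $\Gamma$ is convex and tends to infinity at the boundary, so $\mathcal C$ is maximal antitone. Also $y=\nabla g/g+\boldsymbol e/t$ lies in $\mathcal K(B)^*$, and $x\cdot y=2$.

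**Nearby points.** Take $z,z'\in\mathcal C$, and mark the quantities at $z'$ by primes. Put $D=w+\nabla w(u)\cdot(u'-u)-w'\ge0$, and define $D'$ symmetrically. Direct computation gives
$$\rho(z,z')=\Big(\frac{g'}g+\frac g{g'}-2\Big)+\Big(\frac{t'}t+\frac t{t'}-2\Big)+\frac{t'D}g+\frac{tD'}{g'} .$$
If $\rho(z,z')<2$, both $g'/g$ and $t'/t$ lie in $(1/4,4)$. Consequently $w'<16w$ and $D<8w$. By concavity, the value of $w$ at $(u+u')/2$ is at most $(w+w'+D)/2<13w$. By symmetry,
$$\rho(z,z')<2\quad\Longrightarrow\quad t'\asymp t\ \text{ and }\ W_{u'}\asymp W_u . \tag{6}$$

**The local norm.** Write a vector at $x$ as $dx=t(\tau,\,h+\tau u)$, and put $\ell=\nabla\Phi(u)\cdot h$. Then
$$\nabla\Gamma\cdot dx=\ell-2\tau,\qquad\nabla^2\Gamma[dx,dx]=\nabla^2\Phi[h,h]-2\tau\ell+2\tau^2 .$$
Concavity of $w$ gives $\ell^2\le\nabla^2\Phi[h,h]$. Hence $\nabla^2\Gamma[dx,dx]\asymp\nabla^2\Phi[h,h]+\tau^2$. Define
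$$Q_x(dx)=\tau^2+W_u(h),\qquad M_x(dx)=Q_x(dx)+\kappa^{-1}(\nabla\Gamma(x)\cdot dx)^2 .$$
By (a), almost everywhere,
$$M_x\lesssim\nabla^2\Gamma(x)\lesssim\kappa M_x . \tag{7}$$

**Stability of the local norm.** We claim that
$$\rho(z,z')<2\quad\Longrightarrow\quad M_{x'}\asymp M_x . \tag{8}$$
Put $v=x'-x$ and $x_s=x+sv=(t_s,t_su_s)$. By continuity and Fubini's theorem, we may assume that (7) holds at $x_s$ for almost every $s\in[0,1]$. Convexity gives $\rho(z,z_s)\le\rho(z,z')$, so (6) holds along the whole segment.

The $h$-component of $v$ at $x_s$ is $tt't_s^{-2}(u'-u)$. Therefore
$$W_u(u'-u)\lesssim\int_0^1\nabla^2\Gamma(x_s)[v,v]\,ds=\rho(z,z')<2 .$$
A vector with components $(\tau,h)$ at $x$ has components $(t/t')(\tau,\,h-\tau(u'-u))$ at $x'$. Hence $Q_{x'}\lesssim Q_x$. The same argument gives $Q_{x_s}\lesssim Q_x$.

Fix $dx$, and let $G(s)=|\nabla\Gamma(x_s)\cdot dx|+\sqrt{\kappa Q_x(dx)}$. By the Cauchy–Schwarz inequality and (7),
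$$|G'(s)|\le|\nabla^2\Gamma(x_s)[v,dx]|\lesssim\big(\nabla^2\Gamma(x_s)[v,v]\big)^{1/2}G(s).$$
The first factor on the right has integral at most $\sqrt2$. Gronwall's inequality gives $G(1)\lesssim G(0)$. Thus $M_{x'}\lesssim M_x$, and (8) follows by symmetry.

**Conclusion.** Let $H(z)$ be the operator of the form $\sqrt\kappa\,M_x$. Suppose that $\rho(z,z')<2$ and $\rho(z',z'')<2$. Apply (8) twice, and then (7). For almost every segment $[x',x'']$ of this kind, the mean Hessian $A$ satisfies
$$\kappa^{-1/2}H(z)\lesssim A\lesssim\kappa^{1/2}H(z).$$
Now (3) proves (2) for these segments, and continuity proves it for all. ∎

*Proof of Theorem 3.2:* **Part (i).** Take $w=1-f$ and $W_u(h)=|h|^2/w(u)$. Since
$$\nabla^2\Phi[h,h]=(\nabla\Phi\cdot h)^2+\nabla^2f[h,h]/w,$$
conditions (a) and (b) hold with absolute constants. Since $\nabla w(0)=0$, the manifold contains $\sqrt2(\boldsymbol e,\boldsymbol e)$.

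**Part (ii).** The case $p=2$ is covered by (i). The dual of $\mathcal K(B_p)$ is $\mathcal K(B_{p/(p-1)})$. By Lemma 2.2 (i), we may therefore assume $1<p<2$. We treat symmetric matrices. For vectors, restrict every matrix below to be diagonal. Constants may now depend on $p$.

Put $\theta=2/p-1\in(0,1)$. For $\sigma>0$, define, following [3],
$$\chi(\lambda,\sigma)=\begin{cases}\frac p2\sigma^{-\theta}\lambda^2+(1-\frac p2)\sigma&\text{if }|\lambda|^p\le\sigma,\\ |\lambda|^p&\text{otherwise.}\end{cases}$$
This function has a locally Lipschitz gradient, and $0\le\chi_\sigma\le1/2$. In the first region its second differential is
$$\tfrac p2\sigma^{-\theta}\left[2(d\lambda-\theta\lambda\,d\sigma/\sigma)^2+\theta(1-\theta)\lambda^2(d\sigma/\sigma)^2\right].$$
Thus $\chi$ is jointly convex, and $\sigma^2\chi_{\sigma\sigma}\le\sigma$. Put
$$\Psi(u,w)=w+\operatorname{Tr}\chi(u,w/d).$$
The trace is the maximum of $\sum_i\chi(q_i^Tuq_i,w/d)$ over orthonormal bases $(q_i)$, so $\Psi$ is jointly convex. Moreover, $1\le\Psi_w\le3/2$ and $\Psi(u,0+)=\|u\|_p^p$.

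The equation $\Psi(u,w(u))=1$ therefore defines a concave function on $\operatorname{int}B_p$. It has a locally Lipschitz gradient, satisfies $\nabla w(0)=0$, and obeys
$$w(u)\le1-\|u\|_p^p\le\tfrac32w(u). \tag{9}$$

Let $|u|^p$ denote the matrix function. Define
$$P_u=|u|^p+w(u)I,\qquad\mathcal P_uh=P_uh+hP_u,\qquad W_u(h)=\frac{h\cdot\mathcal P_u^{-\theta}h}{w(u)} .$$
We verify (a) and (b) with $\kappa=d^\theta$. This suffices, because $\sqrt\kappa=d^{1/p-1/2}$.

*Condition (a).* Let $\lambda_i$ be the eigenvalues of $u$, and put $\sigma=w(u)/d$. We exclude the points at which some $|\lambda_i|^p=\sigma$. They form a null set, because $w$ is nonincreasing in each $|\lambda_i|$.

Put $\ell=\nabla\Phi\cdot h$, so that $\nabla w\cdot h=-w\ell$. Let $S$ be the second differential of $\Psi$ in the direction $(h,-w\ell)$. Differentiating $\Psi(u,w(u))=1$ twice gives
$$\nabla^2\Phi[h,h]=\ell^2+\frac S{w\Psi_w}.$$
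The Hessian of $\Psi$ is positive semidefinite, and $w^2\Psi_{ww}\le d\sigma=w$. Hence $|S^{1/2}-\Psi_{uu}[h,h]^{1/2}|\le|\ell|\sqrt w$, and
$$\nabla^2\Phi[h,h]\asymp\ell^2+\Psi_{uu}[h,h]/w . \tag{10}$$

In an eigenbasis of $u$, we have $\Psi_{uu}[h,h]=\sum c_{ij}h_{ij}^2$. Here $c_{ij}$ is the divided difference of $\chi_\lambda(\cdot,\sigma)$ at $\lambda_i,\lambda_j$ [2, Chapter V]. Put $s=\max\{|\lambda_i|,|\lambda_j|,\sigma^{1/p}\}$. Then
$$p(p-1)s^{p-2}\le c_{ij}\le4p\,s^{p-2}.$$
The lower bound holds because $\chi_{\lambda\lambda}$ satisfies it on $[-s,s]$. If $s=\sigma^{1/p}$ or $|\lambda_i-\lambda_j|\le s/2$, then $\chi_{\lambda\lambda}$ satisfies the upper bound between $\lambda_i$ and $\lambda_j$. Otherwise the upper bound follows from $|\chi_\lambda|\le ps^{p-1}$.

Now $s^{p-2}=(s^p)^{-\theta}$, and
$$s^p\le|\lambda_i|^p+|\lambda_j|^p+2w\le4d\,s^p.$$
The middle expressions are the eigenvalues of $\mathcal P_u$. Thus $W_u\lesssim\Psi_{uu}/w\lesssim d^\theta W_u$. With (10), this proves (a).

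*Condition (b).* Put $V(\lambda)=\operatorname{sgn}(\lambda)|\lambda|^{p/2}$. For real $\lambda$ and $\bar\lambda$,
$$(V(\lambda)-V(\bar\lambda))^2\lesssim|\lambda|^p-|\bar\lambda|^p-p\operatorname{sgn}(\bar\lambda)|\bar\lambda|^{p-1}(\lambda-\bar\lambda). \tag{11}$$
This is clear for $\bar\lambda=0$. Otherwise scale to $\bar\lambda=1$. The ratio of the right side to the left is positive and continuous for $\lambda\ne1$, with positive limits at $1$ and $\pm\infty$.

Let $u$ and $u'$ be close, and put $\bar u=(u+u')/2$. Apply (11) to each pair of eigenvalues of $u$ and $\bar u$, weight it by the squared inner product of their eigenvectors, and sum. Do the same for $u'$ and $\bar u$, and add. The linear terms cancel, and (9) gives
$$\|V(u)-V(\bar u)\|_F^2+\|V(u')-V(\bar u)\|_F^2\lesssim\|u\|_p^p+\|u'\|_p^p-2\|\bar u\|_p^p\le3w(\bar u)\lesssim w(u).$$
Since $|u|^p=V(u)^2\preceq2V(u')^2+2(V(u)-V(u'))^2$, we obtain $P_u\lesssim P_{u'}$ in the semidefinite order. Hence $\mathcal P_u\lesssim\mathcal P_{u'}$. The function $s\mapsto s^{-\theta}$ is operator decreasing [2, Chapter V], so $W_{u'}\lesssim W_u$. ∎

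*Proof of Theorem 3.3:* We show that the maximizer of a penalized linear objective must depend nonlinearly on a single objective coefficient, to a degree that self-concordance forbids.

Put $p=2$ in the piecewise quadratic case. Let $\varphi^*$ be the convex conjugate of $\varphi$, let $\psi=(\varphi^*)'$, and define
$$E(s,v)=\varphi(v)+\varphi^*(s)-sv\ge0 .$$
This function is convex in $v$ and vanishes only at $v=\psi(s)$.

Take $(s_1,s_2,s_3)=(0,1,2)$ if $p\ne2$, and $(-1,0,1)$ otherwise. The increments $\psi(s_2)-\psi(s_1)$ and $\psi(s_3)-\psi(s_2)$ are positive and unequal. Hence there are $\eta,\zeta>0$, depending only on $\varphi$, with the following property. If $E(s_j,v_j)\le\zeta$ for $j=1,2,3$, then $v_1<v_2<v_3$, $4\eta(v_3-v_1)<1$, and
$$\frac{\min\{v_2-v_1,\ v_3-v_2\}}{\max\{v_2-v_1,\ v_3-v_2\}}<\Big(1-2\sqrt{\eta(v_3-v_1)}\Big)^2 . \tag{12}$$

**One variable.** Let $g$ be self-concordant on $R$, and put $v_j=g'(s_j)/\eta$. We claim that $E(s_j,v_j)>\zeta$ for some $j$.

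Suppose not. Then $g$ is not affine, so $g''>0$ and $(g'')^{-1/2}$ is $1$-Lipschitz. By the mean value theorem, its maximum on $[s_1,s_3]$ is at least $(\eta(v_3-v_1))^{-1/2}$. Its minimum there is at least its maximum minus $2$. Thus $\min g''/\max g''$ on $[s_1,s_3]$ is at least the right side of (12). But the two increments in (12) are averages of $g''/\eta$, a contradiction.

**Averaging.** Let $\xi\in R^{md}$ have independent coordinates, uniform on $\{s_1,s_2,s_3\}$. Put
$$A=\mathbb E\,\varphi(\psi(\xi_1))>0,\qquad A^*=\mathbb E\,\varphi^*(\xi_1).$$
Rescale $B$ and $\pi$ so that $B=\{u:\sum\varphi(u_i)\le Ad\}$.

For one block $\xi'$ of $\xi$, the law of large numbers shows that, in probability as $d\to\infty$, the gauge of $\psi(\xi')$ relative to $B$ tends to $1$ and $\xi'\cdot\psi(\xi')/d$ tends to $A+A^*$. Dividing $\psi(\xi')$ by its gauge when necessary, and using bounded convergence, we get
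$$\mathbb E\max_{v\in B^m}\xi\cdot v\ge md\,(A+A^*-o(1)), \tag{13}$$
where $o(1)$ does not depend on $m$.

Intersect $P$ with a large Euclidean ball and add the logarithmic barrier of that ball. This gives a bounded set $P'$ with a barrier $\Theta$ of parameter $\nu+1$. Since $\xi$ takes finitely many values, we may choose the ball so that $\sup_{P'}\xi\cdot\pi\ge\max_{v\in B^m}\xi\cdot v-1$ for all of them. For $\xi\in R^{md}$, define
$$J(\xi)=\max_{\omega\in P'}\{\eta\,\xi\cdot\pi(\omega)-\Theta(\omega)\},$$
and let $v(\xi)$ be the image under $\pi$ of the maximizer.

We use two standard results [11, Chapter 2]. First, the conjugate of a nondegenerate self-concordant barrier is self-concordant. Thus $J$ is self-concordant on $R^{md}$, with $\nabla J=\eta v$. Second, the maximizer is within $\nu+1$ of optimal for the linear term. Thus
$$\xi\cdot v(\xi)\ge\sup_{P'}\xi\cdot\pi-(\nu+1)/\eta . \tag{14}$$

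Apply the one-variable claim to $J$ along each coordinate line. It gives $\mathbb E\,E(\xi_i,v_i(\xi))\ge\zeta/3$ for every $i$. On the other hand, $v(\xi)\in(1+\delta)B^m$ gives $\sum_i\varphi(v_i)\le(1+\delta)^pAmd$. Combining these facts with (13) and (14), we obtain
$$\frac{md\,\zeta}3\le md\left[((1+\delta)^p-1)A+o(1)\right]+1+\frac{\nu+1}\eta .$$
Choose $\delta$ small and $d_0$ large. Then $\nu\ge c\,md$. ∎

## 4. Concluding Remarks on Theorems 3.1–3.3.

(A) For the vector cones in Theorem 3.3, the universal barrier [11] shows that the optimal parameter is exactly of order $md$. The lower bound also limits actual short-step algorithms. For a logarithmically homogeneous barrier, two points of the primal-dual central path of a conic program whose gaps have ratio $\epsilon$ are at Riemannian distance $\Omega(\sqrt\nu\log(1/\epsilon))$ [12]. Steps of local length at most $1/2$ between them therefore number $\Omega(\sqrt{md}\log(1/\epsilon))$, whichever such barrier is used.

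(B) The order of $\vartheta$ in Theorem 3.2 (ii) is optimal among manifolds with bounded $\nu$ that contain a point whose $x$ is a multiple of $\boldsymbol e$. By Lemma 2.3, the set $\{h:x\pm h\in\mathcal K\}$ contains the $H$-ball of radius $r$. For $h$ in this set and $\|k\|_{H^{-1}}\le r$,
$$0\le(x+h)\cdot(y-k)+(x-h)\cdot(y+k)=2\nu-2h\cdot k .$$
So the set lies in the $H$-ball of radius $\nu/r$. It has a section proportional to the $\ell_p$ ball, whose Banach–Mazur distance from the Euclidean ball is $d^{|1/2-1/p|}$. Hence $2\nu\vartheta\ge d^{|1/2-1/p|}$.

(C) Theorem 3.3 also bounds the size of semidefinite formulations. The relative interior of a spectrahedron of order $n$ has a barrier with parameter at most $n$. Thus, for $p\ne2$, a projected spectrahedron that approximates the $\ell_p$ ball in $R^d$ within a factor $1+\delta$ has order $\Omega(d)$. Likewise, $\Omega(d)$ second-order cones are needed, however large their dimensions. The Euclidean ball, by contrast, has a representation of order $2\lceil\sqrt d\rceil$, obtained by arranging the coordinates in a square matrix and taking a Schur complement. See [6] for that case.

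(D) The obstruction in Theorem 3.3 comes from the third-derivative condition, which (2) does not impose. It is related in spirit to the failure of smooth uniform approximation in Hilbert space found in [9]. Definition 2.1 does not require $\mathcal C$ to be the graph of a gradient either. Our examples are such graphs, and we do not know whether nongradient manifolds give a further improvement.

(E) We have counted factorizations and search directions in exact arithmetic. We have not analyzed the arithmetic cost of the block minimizations in Method I, nor shown that its number of directions is optimal among all algorithms. Method II avoids these minimizations but needs $O(\vartheta^3\log\vartheta\,\sqrt\nu\log(1/\epsilon))$ directions. The constants for $B_p$ depend on $p$, and nothing is claimed for $p=1$ or $p=\infty$.

## References

[1] D. Adil, R. Kyng, R. Peng and S. Sachdeva, "Iterative refinement for $\ell_p$-norm regression," *Proceedings of SODA* (2019); arXiv:1901.06764.

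[2] R. Bhatia, *Matrix Analysis* (Springer, New York, 1997).

[3] S. Bubeck, M. B. Cohen, Y. T. Lee and Y. Li, "An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time," *Proceedings of STOC* (2018).

[4] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas–Rachford splitting and ADMM," *IEEE Transactions on Automatic Control* **62** (2017) 532–544.

[5] R. Hildebrand, "A lower bound on the barrier parameter of barriers for convex cones," *Mathematical Programming* **142** (2013) 311–329.

[6] G. Li and K. Shu, "Bounds on the semidefinite programming complexity of the Euclidean ball," arXiv:2609.21089 (2026).

[7] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM Journal on Numerical Analysis* **16** (1979) 964–979.

[8] G. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal* **29** (1962) 341–346.

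[9] A. S. Nemirovskii and S. M. Semenov, "On polynomial approximation of functions on Hilbert space," *Mathematics of the USSR-Sbornik* **21** (1973) 255–277.

[10] Yu. Nesterov, "Towards nonsymmetric conic optimization," CORE Discussion Paper 2006/28 (2006).

[11] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming* (SIAM, Philadelphia, 1994).

[12] Yu. Nesterov and M. J. Todd, "On the Riemannian geometry defined by self-concordant barriers and interior-point methods," *Foundations of Computational Mathematics* **2** (2002) 333–361.

[13] M. Shida, S. Shindoh and M. Kojima, "Existence of search directions in interior-point algorithms for the SDP and the monotone SDLCP," Research Report B-310, Tokyo Institute of Technology (1996).

[14] G. Xue and Y. Ye, "An efficient algorithm for minimizing a sum of $p$-norms," *SIAM Journal on Optimization* **10** (2000) 551–579.

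[15] "Solving linear programs in truly matrix multiplication time," arXiv:2612.24403 (2026).
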